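# A short proof of Stein-type dominance for powers of two ordered normal standard deviations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondal and Patra showed that an equivariant estimator of a positive power of either of two ordered normal standard deviations is improved by truncating it at a pooled estimator. They treated unrestricted, non-negative and ordered means. We prove all eight of their truncation theorems by one inequality for the difference of two losses. The inequality uses only the bowl shape of the loss and the optimality of the pooled constant. No conditional risk is differentiated or minimized. We also give short proofs of their two theorems on Kubokawa-type classes of improved estimators, without any likelihood ratio.

**Keywords:** Order restriction; Stein-type estimator; Bowl-shaped loss; Sign change; Best affine equivariant estimator.

## 1. Introduction

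The design of an experiment often determines which of two variances is larger. In a balanced random effects model, for example, the expected mean square between groups is at least the expected mean square within groups. Estimators that ignore such information can usually be improved. For general accounts see [1] and [13]. The standard methods of improvement are due to Stein [12], Brown [3], Brewster and Zidek [2] and Kubokawa [8].

Garg and Misra [4] gave a unified Stein-type argument for ordered parameters of a bivariate model under convex loss. It defines the minimizer of a conditional risk at every parameter value, orders these minimizers by a likelihood ratio lemma, and then uses the monotonicity of the conditional risk on each side of its minimizer. In [5] the same authors obtained Kubokawa-type classes under a monotone ratio condition. Kourouklis [7] has recently used such a condition for scale mixtures. Mondal and Patra [11] studied powers of two ordered normal standard deviations with restrictions on the means. Their main result is a truncation theorem, stated in eight versions (Theorems 2.1, 2.8, 2.10, 2.12, 3.1, 3.8, 3.10 and 3.12 of [11]). Its proof also orders conditional minimizers, by repeated use of [10, Lemma 3.4.2].

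We work in the setting of [11]. The statistics

$$X_i\sim N(\mu_i,\sigma_i^2/p_i),\qquad S_i\sim\sigma_i^2\chi^2_{p_i-1},\qquad i=1,2,$$

are independent, and $\theta=(\sigma_1,\sigma_2,\mu_1,\mu_2)$ is unknown with $\sigma_1\le\sigma_2$. For fixed $k>0$, an estimator $\delta$ of $\sigma_i^k$ has risk $R(\theta,\delta)=EL(\delta/\sigma_i^k)$. The conditions on the loss in [11] are the following.

- **(i)** $L(1)=0$, and $L$ decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$.
- **(ii)** Expectations involving $L$ are finite, and differentiation may be taken inside them.
- **(iii)** $L'$ is nondecreasing, that is, $L$ is convex. At a corner, $L'$ denotes the right derivative.

This note makes three contributions.

1. It proves the eight truncation theorems, with strict dominance, by a single argument (Theorem 2.1).
2. That argument needs only (i). Conditions (ii) and (iii) serve to identify the constants of [11] as minimizers (Lemma 1.1).
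3. It proves the two remaining theorems of [11], for which that paper refers to [9], directly from monotonicity (Theorems 2.4 and 3.3).

We begin with the constants.

**Lemma 1.1.** *Assume (i)–(iii). Let $T\sim\chi^2_\nu$ and $Z\sim\chi^2_{\nu+k}$, and let $\alpha=\alpha(\nu)>0$ solve $EL'(\alpha Z^{k/2})=0$. Then $\alpha$ is the unique minimizer of $c\mapsto EL(cT^{k/2})$ over $c>0$.*

**Proof.** For $c\ne\alpha$ and $x>0$, convexity gives

$$L(cx)\ge L(\alpha x)+(c-\alpha)\,xL'(\alpha x).$$

This is strict when $1$ lies strictly between $cx$ and $\alpha x$, since $L$ is not affine around $1$. Put $x=T^{k/2}$ and take expectations. The last term has mean zero, because the density of $Z$ is proportional to $t^{k/2}$ times that of $T$. ∎

The affine equivariant estimators of $\sigma_i^k$ are the constant multiples of $S_i^{k/2}$. So the best one (the BAEE) is $\delta_{0i}=c_{0i}S_i^{k/2}$, where $c_{0i}=\alpha(p_i-1)$.

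**Example 1.1.** The four losses of [11] give the following constants.

| Loss | $L(t)$ | $\alpha(\nu)$ |
|---|---|---|
| Quadratic | $(t-1)^2$ | $2^{-k/2}\,\Gamma(\frac{\nu+k}2)/\Gamma(\frac{\nu+2k}2)$ |
| Entropy | $t-\ln t-1$ | $2^{-k/2}\,\Gamma(\frac{\nu}2)/\Gamma(\frac{\nu+k}2)$ |
| Symmetric ($\nu>k$) | $t+t^{-1}-2$ | $\{2^{-k}\,\Gamma(\frac{\nu-k}2)/\Gamma(\frac{\nu+k}2)\}^{1/2}$ |
| Linex ($k=2$) | $e^{a(t-1)}-a(t-1)-1$ | $(1-e^{-2a/(\nu+2)})/(2a)$ |

Section 2 proves the main theorem and applies it to $\sigma_1^k$. Section 3 treats $\sigma_2^k$, and Section 4 concludes.

## 2. Improved estimation of $\sigma_1^k$ when $\sigma_1\le\sigma_2$

To handle all the restrictions on the means together, let

$$Y=(\sqrt{S_1},\sqrt{S_2},Y_3,\dots,Y_q),\qquad q\ge2,$$

have independent coordinates, with

$$Y_j\sim N(m_j,\tau_j^2),\qquad m_j\ge0,\qquad \sigma_1\le\tau_j\le\sigma_2\qquad(j\ge3).\tag{2.1}$$

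Put $n=p_1+p_2+q-4$, and consider the class of scale equivariant estimators

$$\mathcal C=\{\delta:\ \delta\text{ is positive and measurable, and }\delta(ry)=r^k\delta(y)\text{ for all }r>0\}.$$

We include $\sigma_2^k$ in the theorem because its proof is the same.

**Theorem 2.1.** *Assume (i). Let $T\sim\chi^2_n$, and let $\alpha>0$ minimize $c\mapsto EL(cT^{k/2})$, with finite minimum. Given $\delta\in\mathcal C$, define $\delta^*$ as follows.*

- *(a) To estimate $\sigma_1^k$, put $\delta^*=\min\{\delta,\alpha\lVert Y\rVert^k\}$ if $Y_j>0$ for all $j\ge3$, and $\delta^*=\delta$ otherwise.*
- *(b) To estimate $\sigma_2^k$, put $\delta^*=\max\{\delta,\alpha\lVert Y\rVert^k\}$ if $Y_j<0$ for all $j\ge3$, and $\delta^*=\delta$ otherwise.*

*Then $R(\theta,\delta^*)\le R(\theta,\delta)$. The inequality is strict if $\alpha$ is the only minimizer, $P(\delta^*\ne\delta)>0$ and $R(\theta,\delta)<\infty$.*

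**Proof.** Both $\delta$ and $\delta^*$ lie in $\mathcal C$. Dividing $Y$ by the $\sigma_i$ being estimated, we may therefore assume $\sigma_i=1$. Put $m_1=m_2=0$, $\tau_1=\sigma_1$ and $\tau_2=\sigma_2$. On $y_1,y_2>0$, the density of $Y$ is proportional to

$$y_1^{p_1-2}y_2^{p_2-2}e^{-\lVert y\rVert^2/2}\Lambda(y),\qquad \Lambda(y)=\exp\sum_{j=1}^q\Big\{\tfrac12(1-\tau_j^{-2})y_j^2+\tau_j^{-2}m_jy_j\Big\}.$$

Write $\rho=\sqrt T$, whose density is proportional to $r^{n-1}e^{-r^2/2}$. Polar coordinates $y=r\omega$ give

$$R(\theta,\delta)=C\int E\big[L(\delta(\omega)\rho^k)\,\Lambda(\rho\omega)\big]\,\omega_1^{p_1-2}\omega_2^{p_2-2}\,d\omega,\tag{2.2}$$

and likewise for $\delta^*$, with the same $C>0$. It suffices to compare the inner expectations at a unit vector $\omega$ where the estimators differ. There $\delta^*(\omega)=\alpha$. Put

$$b=\delta(\omega),\qquad D(r)=L(br^k)-L(\alpha r^k).$$

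In case (a), $\tau_j\ge1$ and $m_j\omega_j\ge0$ for all $j$, so $\Lambda(r\omega)$ is nondecreasing in $r$. Also $b>\alpha$. By (i), $D$ is negative while $br^k\le1$, positive once $\alpha r^k\ge1$, and increasing in between. So $D$ changes sign once, from negative to positive, at some $r_0>0$.

In case (b), $\tau_j\le1$, $m_j\omega_j\le0$ and $b<\alpha$. So the monotonicity of $\Lambda(r\omega)$ and the signs of $D$ are both reversed.

In either case $D(r)\Lambda(r\omega)\ge D(r)\Lambda(r_0\omega)$ for all $r>0$. Hence

$$E[D(\rho)\Lambda(\rho\omega)]\ \ge\ \Lambda(r_0\omega)\big\{EL(b\rho^k)-EL(\alpha\rho^k)\big\}\ \ge\ 0,\tag{2.3}$$

by the choice of $\alpha$. Since $EL(\alpha\rho^k)<\infty$, these expressions are well defined, possibly as $+\infty$. This proves the risk inequality.

If the minimizer is unique, the last inequality in (2.3) is strict. Integrating in (2.2) then gives the strict statement. ∎

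**Remark 2.1.** Comparing estimators one ray at a time is the idea of Stein [12] and of Brewster and Zidek [2]. Freezing a monotone factor at a sign change is also classical; see Karlin and Rubin [6] and [4, Lemma 2.1]. Non-convex bowl-shaped losses already appear in [3] and [2].

The simplification comes from applying the sign change to $D$, whereas [4] and [11] work with $L'$. Working with $L'$ locates a conditional minimizer. One must then know that this minimizer exists at each parameter value, compute it at the boundary value, and use the shape of the conditional risk to return to the two estimators. Inequality (2.3) compares the two estimators directly and needs none of these steps.

### 2.1. Improved estimation of $\sigma_1^k$ under restrictions on the means

Let $h=(1/p_1+1/p_2)^{-1}$. The four settings of [11] correspond to the following choices of $Y$. The events $B_\ell$ are used in Section 3.

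| $\ell$ | Means | $Y_3,\dots,Y_q$ | $Q_\ell=\lVert Y\rVert^2$ | $n_\ell$ | $A_\ell$ | $B_\ell$ |
|---|---|---|---|---|---|---|
| 1 | unrestricted | none | $S_1+S_2$ | $p_1+p_2-2$ | always | always |
| 2 | $\mu_1\ge0$ | $\sqrt{p_1}X_1$ | $S_1+S_2+p_1X_1^2$ | $p_1+p_2-1$ | $X_1>0$ | $X_1<0$ |
| 3 | $\mu_1,\mu_2\ge0$ | $\sqrt{p_1}X_1,\ \sqrt{p_2}X_2$ | $S_1+S_2+p_1X_1^2+p_2X_2^2$ | $p_1+p_2$ | $X_1,X_2>0$ | $X_1,X_2<0$ |
| 4 | $\mu_1\le\mu_2$ | $\sqrt h\,(X_2-X_1)$ | $S_1+S_2+h(X_2-X_1)^2$ | $p_1+p_2-1$ | $X_2>X_1$ | $X_2<X_1$ |

Every row satisfies (2.1). In the last row, the variance $h(\sigma_1^2/p_1+\sigma_2^2/p_2)$ is a weighted average of $\sigma_1^2$ and $\sigma_2^2$. The numbers $\alpha_\ell=\alpha(n_\ell)$ are the constants $\alpha_1,\dots,\alpha_4$ of [11].

Put

$$U=\frac{S_2}{S_1},\qquad U_1=\frac{X_1}{\sqrt{S_1}},\qquad U_2=\frac{X_2}{\sqrt{S_1}},\qquad U_3=\frac{X_2-X_1}{\sqrt{S_1}}.$$

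Let $\phi_1(U)$, $\phi_2(U,U_1)$, $\phi_3(U,U_1,U_2)$ and $\phi_4(U,U_3)$ be arbitrary positive measurable functions.

**Corollary 2.2** ([11, Theorems 2.1, 2.8, 2.10 and 2.12]). *Assume (i)–(iii) and the restriction in row $\ell$. Replacing $\phi_\ell$ on $A_\ell$ by*

$$\min\{\phi_\ell,\ \alpha_\ell(Q_\ell/S_1)^{k/2}\}$$

*does not increase the risk of $\phi_\ell S_1^{k/2}$ as an estimator of $\sigma_1^k$. A finite risk decreases strictly if the estimator changes with positive probability.*

**Proof.** The estimator $\phi_\ell S_1^{k/2}$ belongs to $\mathcal C$. Apply Theorem 2.1(a) with Lemma 1.1. ∎

**Corollary 2.3.** *Under the same assumptions, suppose $\alpha_\ell<c_{01}$. The estimator equal to $\min\{\delta_{01},\alpha_\ell Q_\ell^{k/2}\}$ on $A_\ell$, and to $\delta_{01}$ elsewhere, has strictly smaller risk than $\delta_{01}$.*

**Proof.** Take $\phi_\ell=c_{01}$. On $A_\ell$, the ratio $Q_\ell/S_1$ falls in any given neighbourhood of $1$ with positive probability. ∎

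### 2.2. A class of improved estimators of $\sigma_1^k$

Here the means are unrestricted. Write

$$\eta=\sigma_1/\sigma_2\le1,\qquad V_i=S_i/\sigma_i^2,\qquad g_i(c)=V_i^{k/2}L'(cV_i^{k/2}).$$

By (iii), $g_i(c)$ is nondecreasing in $c$. We write $E[\xi;A]$ for $E[\xi\mathbf 1_A]$.

The next result is Theorem 2.3 of [11], in the form used in the corollaries there. In particular, the integral condition is required only at $\eta=1$. The proof starts from Kubokawa's [8] idea of writing the risk difference as an integral. In place of the usual likelihood ratio step, it applies the hypothesis at a smaller argument.

**Theorem 2.4.** *Assume (i)–(iii), and let the positive function $\phi$ satisfy the following conditions.*

- *(a) $\phi$ is nondecreasing and $\lim_{u\to\infty}\phi(u)=c_{01}$.*
- *(b) $E[g_1(\phi(u));\,V_2/V_1\le u]\ge0$ for every $u>0$.*

*Then $\delta_\phi=\phi(U)S_1^{k/2}$ satisfies $R(\theta,\delta_\phi)\le R(\theta,\delta_{01})$.*

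**Proof.** We have $U=\eta^{-2}V_2/V_1$. With $I_c=\{u>0:\phi(u/\eta^2)\le c\}$,

$$R(\theta,\delta_{01})-R(\theta,\delta_\phi)=E\int_{\phi(U)}^{c_{01}}g_1(c)\,dc=\int_0^{c_{01}}E[g_1(c);\,V_2/V_1\in I_c]\,dc.$$

The interchange is valid because $\int_0^{c_{01}}g_1(c)^+\,dc\le L(c_{01}V_1^{k/2})$, which is integrable.

If $u\in I_c$, then $\phi(u)\le\phi(u/\eta^2)\le c$. Therefore

$$E[g_1(c);\,V_2/V_1\le u]\ \ge\ E[g_1(\phi(u));\,V_2/V_1\le u]\ \ge\ 0.$$

The set $I_c$ is empty or an interval with left endpoint $0$. Letting $u$ increase to its right endpoint shows that the integrand above is non-negative. ∎

## 3. Improved estimation of $\sigma_2^k$ when $\sigma_1\le\sigma_2$

Put

$$W=\frac{S_1}{S_2},\qquad W_1=\frac{X_1}{\sqrt{S_2}},\qquad W_2=\frac{X_2}{\sqrt{S_2}},\qquad W_3=\frac{X_1-X_2}{\sqrt{S_2}}.$$

### 3.1. Improved estimation of $\sigma_2^k$ under restrictions on the means

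Let $\psi_1(W)$, $\psi_2(W,W_1)$, $\psi_3(W,W_1,W_2)$ and $\psi_4(W,W_3)$ be arbitrary positive measurable functions. We use the table of Section 2.1.

**Corollary 3.1** ([11, Theorems 3.1, 3.8, 3.10 and 3.12]). *Assume (i)–(iii) and the restriction in row $\ell$. Replacing $\psi_\ell$ on $B_\ell$ by*

$$\max\{\psi_\ell,\ \alpha_\ell(Q_\ell/S_2)^{k/2}\}$$

*does not increase the risk of $\psi_\ell S_2^{k/2}$ as an estimator of $\sigma_2^k$. A finite risk decreases strictly if the estimator changes with positive probability.*

**Proof.** The estimator $\psi_\ell S_2^{k/2}$ belongs to $\mathcal C$. Apply Theorem 2.1(b) with Lemma 1.1. ∎

**Corollary 3.2.** *Under the same assumptions, the estimator equal to $\max\{\delta_{02},\alpha_\ell Q_\ell^{k/2}\}$ on $B_\ell$, and to $\delta_{02}$ elsewhere, has strictly smaller risk than $\delta_{02}$.*

**Proof.** Take $\psi_\ell=c_{02}$. On $B_\ell$, the ratio $Q_\ell/S_2$ exceeds any given bound with positive probability. ∎

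**Remark 3.1.** Here $Q_4/S_2=1+W+hW_3^2$. The square on $W_3$ is missing from the printed statement of [11, Theorem 3.12], but it appears in the corollary that follows it.

### 3.2. A class of improved estimators of $\sigma_2^k$

**Theorem 3.3** ([11, Theorem 3.3]). *Assume (i)–(iii), and let $\psi$ satisfy the following conditions.*

- *(a) $\psi$ is nondecreasing and $\lim_{w\to0}\psi(w)=c_{02}$.*
- *(b) $E[g_2(\psi(w));\,V_1/V_2>w]\le0$ for every $w>0$.*

*Then $\delta_\psi=\psi(W)S_2^{k/2}$ satisfies $R(\theta,\delta_\psi)\le R(\theta,\delta_{02})$.*

**Proof.** We have $W=\eta^2V_1/V_2$. With $J_c=\{w>0:\psi(\eta^2w)\ge c\}$,

$$R(\theta,\delta_\psi)-R(\theta,\delta_{02})=E\int_{c_{02}}^{\psi(W)}g_2(c)\,dc=\int_{c_{02}}^\infty E[g_2(c);\,V_1/V_2\in J_c]\,dc.$$

The interchange is valid because $\int_{c_{02}}^\infty g_2(c)^-\,dc\le L(c_{02}V_2^{k/2})$.

If $w\in J_c$, then $c\le\psi(\eta^2w)\le\psi(w)$, so (b) gives $E[g_2(c);\,V_1/V_2>w]\le0$. The set $J_c$ is empty or an interval unbounded above. Letting $w$ decrease to its left endpoint shows that the integrand above is non-positive. ∎

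## 4. Conclusions

The truncation theorems of [11] rest on three facts. The density factor $\Lambda$ is monotone along each ray on which truncation occurs, the difference of the two losses changes sign once along that ray, and the pooled constant is optimal when $\Lambda$ is constant. Inequality (2.3) combines them for both parameters and all four settings for the means.

The two Kubokawa-type theorems need only the monotonicity of $L'$ and of the multiplier $\phi$ or $\psi$. Their proofs use neither the form of the chi-square density nor any smoothness of the multiplier. The generalized Bayes calculations and the numerical work of [11] are separate from these theorems and have not been revisited.
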